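\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Zb}{\overline{Z}}

\begin{document}

\title{Reversible Secrecy when One Party Holds a Bit: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite distribution $p_{XYZ}$ has reversible secrecy if its distillable key equals its key cost. Chitambar, Fortescue and Hsieh showed that when one honest party holds a binary variable, the reversible distributions are exactly those in a class called UBI-PD$\downarrow$. We give a short proof of their theorem. It uses three standard results that the original proof also uses: the intrinsic information bound, Winter's key cost formula, and privacy amplification. It needs neither the block structure of the G\'{a}cs-K\"{o}rner common information nor the criterion that the original proof imports from a companion paper. The main step lets Eve overwrite her symbol with small probability $t$ and reads off the coefficient of $t\log(1/t)$.
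\end{abstract}

\maketitle

Secret correlations are a resource in much the same way as entanglement \cite{CP}. Suppose that Alice, Bob and an eavesdropper Eve observe many independent copies of finite random variables $X$, $Y$ and $Z$, and that Alice and Bob may use local operations and public communication. The \textit{distillable key} $K_D$ of $p_{XYZ}$ is the largest rate at which they can extract shared bits unknown to Eve \cite{Maurer,AC}. The \textit{key cost} $K_C$ is the smallest rate of such bits from which they can prepare $X$ and $Y$, using only communication that Eve could simulate from $Z$ \cite{RW}. One always has $K_D\leq K_C$, and $p_{XYZ}$ is \textit{reversible} if the two are equal.

Chitambar, Fortescue and Hsieh asked which distributions are reversible, and they answered the question for $\min\{|\mc{X}|,|\mc{Y}|\}=2$ \cite{CFH} (see also \cite{CFH18}). Their proof first develops a conditional version of the G\'{a}cs-K\"{o}rner decomposition \cite{GK}: its uniqueness, its behavior under each round of communication, and a double Markov chain lemma. This gives a block structure to the conditional distributions of $XY$ seen by an optimal Eve. The block structure is then used to verify the hypothesis of Theorem 3 in the companion paper \cite{CFHcrypto}. That theorem treats two conditional distributions related in one of three ways, and it is proved by analyzing the slope and convexity of the mutual information along the segment between them.

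In this letter we perturb Eve's channel \textit{before} extracting any structure, and most of this work disappears. One entropy expansion shows that if a symbol of Bob's is compatible with both of Alice's values, then it remains so given any output of an optimal Eve that allows the symbol and leaves Alice's value open. For a reversible distribution, a single such symbol makes Alice and Bob conditionally independent. The theorem follows by having Bob announce whether he holds such a symbol.

Several ingredients are borrowed. The idea of slightly mixing Eve's symbols comes from \cite{CFHcrypto}, and Bob's announcement is the one used in \cite{CFH}. The equality conditions in Eq.~\eqref{Eq:Split} appear in \cite{CFH,Banerjee}, and Eq.~\eqref{Eq:Markov} is the usual first step toward the double Markov lemma \cite{CK}. Our contributions are Lemma~\ref{Lem:Support} and its use ahead of any block structure, a direct proof of sufficiency, and a choice of Eve's variable that makes the secrecy condition in UBI-PD$\downarrow$ automatic.

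Call a finite variable $U$ a \textit{degradation} if $XY-Z-U$ is a Markov chain. The proof uses only the following facts about $K_D$ and $K_C$.
\begin{itemize}
\item[(F1)] $K_D\leq I(X:Y|U)$ for every degradation $U$ \cite{MW}.
\item[(F2)] $K_C=\min I(XY:W|U)$, where $U$ ranges over degradations and $W$ over finite variables with $I(X:Y|WU)=0$. The minimum is attained \cite{Winter}.
\item[(F3)] If $M$ is the transcript of a public discussion on one copy and $H(K|XM)=H(K|YM)=0$, then $K_D\geq H(K|MZ)$ \cite{Maurer,AC}.
\end{itemize}
Fact (F3) is privacy amplification, applied after running the discussion on each copy. For $U$ and $W$ as in (F2), the chain rule gives
\begin{align}
\label{Eq:Split}
I(XY:W|U)={}&I(X:Y|U)+I(X:W|YU)\notag\\
&+I(Y:W|XU),
\end{align}
which together with (F1) recovers $K_D\leq K_C$.

\medskip
\noindent\textit{The Class UBI-PD$\downarrow$ in Entropic Form.}
We recall the definitions of \cite{CFH}. A variable $J$ is a \textit{common function given} $\Zb$ if $H(J|X\Zb)=H(J|Y\Zb)=0$. It is \textit{maximal} if, for every value of $\Zb$, it has the largest conditional entropy among such variables. The distribution $p_{XY\Zb}$ is \textit{block independent} (BI) if $I(X:Y|J\Zb)=0$ for a maximal $J$. It is \textit{uniform block independent} (UBI) if, in addition, $J$ can be chosen to be a function of $X$ alone and of $Y$ alone. It is UBI-PD if it is BI and some public discussion $M$ with $I(J:M|\Zb)=0$ makes $p_{(XM)(YM)(\Zb M)}$ UBI. Here each message in $M$ is a function of the sender's variable and the earlier messages. Finally, $p_{XYZ}$ is UBI-PD$\downarrow$ if $p_{XY\Zb}$ is UBI-PD for some degradation $\Zb$, with a discussion that also obeys $I(J:Z|M\Zb)=0$.

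Maximality never has to be checked. If $J'$ is a common function given $\Zb$ and $S$ is any variable, data processing gives
\begin{equation}
\label{Eq:Common}
H(J'|S\Zb)=I(J':J'|S\Zb)\leq I(X:Y|S\Zb).
\end{equation}
Take $S$ to be a common function $J$ with $I(X:Y|J\Zb)=0$. Then $J$ and $\Zb$ determine every $J'$. So $J$ is maximal, and any other maximal choice is a relabeling of $J$ for each value of $\Zb$. The same remark applies to $p_{(XM)(YM)(\Zb M)}$. Thus $p_{XYZ}$ is UBI-PD$\downarrow$ iff there are a degradation $\Zb$, a discussion $M$, and variables $J$ and $K$ such that
\begin{subequations}
\label{Eq:Class}
\begin{gather}
H(J|X\Zb)=H(J|Y\Zb)=I(X:Y|J\Zb)=0,\label{Eq:C1}\\
H(K|XM)=H(K|YM)=I(X:Y|KM\Zb)=0,\label{Eq:C2}\\
I(J:MZ|\Zb)=0.\label{Eq:C3}
\end{gather}
\end{subequations}
The first line says BI, the second says UBI after the discussion, and the third joins the two independence conditions by the chain rule.

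\medskip
\noindent\textit{Which events can an optimal Eve rule out?}
For $p(u)>0$, we call $p_{XY|U=u}$ the \textit{slice} $u$. The next lemma says that if a slice of an optimal $U$ allows every $x$, then it can exclude a possible pair $(x,y)$ only by excluding $y$.

\begin{lemma}
\label{Lem:Support}
Let $U$ minimize $I(X:Y|U)$ over all degradations, and let $u$ satisfy $p(x,u)>0$ for every $x\in\mc{X}$. Then $p(x,y)p(y,u)>0$ implies $p(x,y,u)>0$.
\end{lemma}

\begin{proof}
Using an independent coin, set $V=u$ with probability $t$ and $V=U$ otherwise. Then $V$ is a degradation. For any function $A$ of $XY$,
\[
p_{AV}(a,v)=(1-t)\,p_{AU}(a,v)+t\,p(a)\,\delta_{vu}.
\]
Let $t\to0$. An entry that is positive at $t=0$ changes the entropy by $O(t)$, since $-s\log s$ is smooth for $s>0$. The only other nonzero entries equal $tp(a)$, and they occur where $v=u$ and $p_{AU}(a,u)=0$. Hence
\begin{equation}
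\label{Eq:Expand}
H(AV)=H(AU)+\nu_A\,t\log\tfrac1t+O(t),
\end{equation}
where $\nu_A$ is the sum of $p(a)$ over all $a$ with $p_{AU}(a,u)=0$. By hypothesis $\nu_A=0$ when $A=X$ and when $A$ is constant. Since $I(X:Y|V)=H(XV)+H(YV)-H(XYV)-H(V)$, we obtain
\[
I(X:Y|V)=I(X:Y|U)-(\nu_{XY}-\nu_Y)\,t\log\tfrac1t+O(t).
\]
Minimality of $U$ forces $\nu_{XY}-\nu_Y\leq0$. But $\nu_{XY}-\nu_Y$ is the sum of $p(x,y)$ over the pairs with $p(x,y,u)=0<p(y,u)$. So each such pair has $p(x,y)=0$.
\end{proof}

\noindent\textit{Reversibility with One Binary Variable.}
We can now prove the main theorem of \cite{CFH}.

\begin{theorem}
\label{Thm:Main}
Let $p_{XYZ}$ be a finite distribution. If it is UBI-PD$\downarrow$, then $K_C=K_D$. The converse holds when $\min\{|\mc{X}|,|\mc{Y}|\}=2$.
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Assume Eqs.~\eqref{Eq:Class}. By Eq.~\eqref{Eq:Common} with $S=KM$, the variable $J$ is a function of $KM\Zb$. Therefore
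\begin{align}
\label{Eq:Rate}
K_D&\geq H(K|MZ)\geq H(J|MZ\Zb)\notag\\
&=H(J|\Zb)=I(XY:J|\Zb)\geq K_C.
\end{align}
The first step is (F3), the third is Eq.~\eqref{Eq:C3}, and the last two use Eq.~\eqref{Eq:C1} and (F2) with $W=J$. As $K_D\leq K_C$, equality holds throughout.

\textit{Necessity.} By symmetry let $\mc{X}=\{0,1\}$. Suppose $K_C=K_D$, and take $U$ and $W$ optimal in (F2). Comparing Eq.~\eqref{Eq:Split} with (F1) gives $I(X:Y|U)=K_D$ and $I(X:W|YU)=I(Y:W|XU)=0$. By (F1), the first equality shows that $U$ is a minimizer as in Lemma~\ref{Lem:Support}. The other two say that
\begin{equation}
\label{Eq:Markov}
p(w|x,u)=p(w|x,y,u)=p(w|y,u)
\end{equation}
whenever $p(x,y,u)>0$.

Call $y$ \textit{ambiguous} if $p_{XY}(0,y)\,p_{XY}(1,y)>0$. We claim:
\begin{itemize}
\item[($*$)] Every slice of $U$ in which an ambiguous $y$ has positive probability is a product distribution.
\end{itemize}
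This is clear if $X$ is constant in the slice $u$. If it is not, Lemma~\ref{Lem:Support} gives $p(x,y,u)>0$ for both values of $x$. Then $p(w|x,u)$ does not depend on $x$, by Eq.~\eqref{Eq:Markov}. Since $X-WU-Y$ is a Markov chain, $I(X:Y|U=u)\leq I(X:W|U=u)=0$, which proves ($*$).

It remains to deduce Eqs.~\eqref{Eq:Class} from ($*$). Define
\begin{align*}
(M,K)&=\begin{cases}(0,0)&\text{if $Y$ is ambiguous,}\\(1,X)&\text{otherwise,}\end{cases}\\
(\Zb,J)&=\begin{cases}((U,\perp),\,0)&\text{if the slice $U$ is a product,}\\((U,Z),\,X)&\text{otherwise,}\end{cases}
\end{align*}
where $\perp$ is a dummy symbol. Then $\Zb$ is a degradation and $M$ is a bit that Bob can announce. An unambiguous $Y$ determines $X$, so $H(K|XM)=H(K|YM)=0$. The remaining quantities in Eqs.~\eqref{Eq:Class} are conditioned on $\Zb$, which determines $U$, so we check them slice by slice.

In a product slice, $J$ and $\Zb$ are constant. Also $X$ and $Y$ are independent, and they remain so given $KM$, which is a function of $Y$. In any other slice, ($*$) gives $M=1$. There $J=K=X$ is a function of $Y$, and $\Zb$ determines $MZ$. In both cases all the remaining quantities vanish.
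\end{proof}

Keeping $Z$ on the correlated slices is what gives $I(J:Z|M\Zb)=0$ with no further argument. The general-case proof in the arXiv version of \cite{CFH} ends once $p_{XY\Zb}$ is shown to be UBI-PD, and it does not verify this last condition.

\medskip
\noindent\textit{The Reversible Distributions in Explicit Form.}
Property ($*$) can be restated in terms of Eve's original symbols. Call $z$ \textit{clear} if $p(y,z)=0$ for every ambiguous $y$, and let $E$ be the event that $Z$ is not clear. Recall that the \textit{intrinsic information} is the minimum of $I(X:Y|U)$ over degradations \cite{MW}, and that this minimum is attained \cite{CRW}. The following is proved in the appendix.

\begin{corollary}
\label{Cor:Explicit}
Let $|\mc{X}|=2$. Then $p_{XYZ}$ is reversible iff $\Pr[E]=0$ or $p_{XYZ|E}$ has zero intrinsic information. In that case
\begin{equation}
\label{Eq:Formula}
K_C=K_D=\sum_{z\ \mathrm{clear}}p(z)\,H(X|Z=z).
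\end{equation}
\end{corollary}

This parallels the recent classification of reversible qubit-qudit states by Dong, Song, Ye and Wang \cite{Dong}. There, a measurement by Bob splits the state into pure entangled parts and a separable part.

\medskip
\noindent\textit{Conclusions.}
Given (F1)--(F3), the characterization of reversible secrecy with one binary party comes down to the expansion in Eq.~\eqref{Eq:Expand}. The binary alphabet enters through one fact: a conditional distribution of $X$ is either deterministic or of full support. This fails for larger alphabets, and we do not settle the conjecture of \cite{CFH} that all reversible distributions are UBI-PD$\downarrow$. The same expansion does give a necessary condition for arbitrary finite alphabets, which we record in the appendix.

\onecolumngrid
\appendix

\bigskip
\noindent Nothing below is used in the proof of Theorem~\ref{Thm:Main}.

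\section{Proof of Corollary \ref{Cor:Explicit}}

The proof of Theorem~\ref{Thm:Main} shows that, for $|\mc{X}|=2$, reversibility is equivalent to the existence of a degradation $U$ satisfying ($*$).

Suppose that $U$ satisfies ($*$) and $\Pr[E]>0$. Since $E$ depends only on $Z$, the variable $U$ is also a degradation for $p_{XYZ|E}$. Fix $u$ with $\Pr[E,U=u]>0$. There are a non-clear $z$ and an ambiguous $y$ with $p(y,z)p(u|z)>0$, so the slice $u$ is a product. If $\Pr[E|U=u]=1$, conditioning on $E$ does not change this slice. Otherwise a clear $z'$, and hence an unambiguous $y'$, also occurs with $u$. Then $p(x|u)=p(x|y',u)$ is deterministic, and $X$ stays constant after conditioning on $E$. In either case $X$ and $Y$ are independent given $U=u$ and $E$. So $p_{XYZ|E}$ has zero intrinsic information.

Conversely, assume the condition in the corollary. Put $U=Z$ when $Z$ is clear. On $E$, generate $U$ from $Z$ by a channel that makes $X$ and $Y$ conditionally independent, using new output symbols. Ambiguous values occur only in the new slices, so ($*$) holds, and Eq.~\eqref{Eq:Rate} gives $K_C=K_D=H(J|\Zb)$. This is the sum of $p(z)H(X|Z=z)$ over the clear $z$ whose slice is not a product. For any other clear $z$, the variable $X$ is both a function of $Y$ and independent of $Y$, so $H(X|Z=z)=0$. This proves Eq.~\eqref{Eq:Formula}. \qed

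\section{A Support Condition for Arbitrary Finite Alphabets}

Here we use one more published result. Gohari and Anantharam \cite{GA} proved that $K_D(p_{XYU})\leq I(X:Y|V)+I(XY:V|U)$ for every finite variable $V$ jointly distributed with $XYU$.

\begin{proposition}
\label{Prop:Triangle}
Let $p_{XYZ}$ be a finite distribution, and let $U$ be a degradation with $K_D(p_{XYZ})=I(X:Y|U)$. Then $p(x,y)p(x,u)p(y,u)>0$ implies $p(x,y,u)>0$.
\end{proposition}

\begin{proof}
Suppose that $(x,y,u)$ violates the implication. Let $V=U$, except that when $(X,Y)=(x,y)$ we overwrite it by $u$ with probability $t$. Degrading Eve cannot lower the key rate, so
\begin{align*}
K_D(p_{XYZ})&\leq K_D(p_{XYU})\leq I(X:Y|V)+I(XY:V|U)\\
&=H(XY|U)+\big[H(XV)+H(YV)-H(V)\big]+\big[H(UV)-H(XYV)-H(XYUV)\big].
\end{align*}
At $t=0$ the right side equals $I(X:Y|U)$. The supports of $XV$, $YV$ and $V$ do not grow for $t>0$, since $p(x,u)p(y,u)>0$. Since $p(x,y,u)=0$, each of $UV$, $XYV$ and $XYUV$ gains new entries proportional to $t$, of total weight $tp(x,y)$. Expanding each entropy as in Eq.~\eqref{Eq:Expand} gives
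\[
K_D(p_{XYZ})\leq I(X:Y|U)-p(x,y)\,t\log\tfrac1t+O(t),
\]
which contradicts the hypothesis for small $t$.
\end{proof}

For a reversible distribution, Proposition~\ref{Prop:Triangle} applies to any $U$ that is optimal in (F2). With $U=Z$, it gives Theorem 3 of \cite{CFHcrypto} without that theorem's three-case hypothesis relating the two slices. It also extends the necessary condition in Theorem 2 of \cite{CFHcrypto} from one-way to two-way communication.

\end{document}
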